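# A Sharp Resolution Limit for the JPDA Feedback Particle Filter with Two Targets on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint probabilistic data association-feedback particle filter (JPDA-FPF) of Yang and Mehta tracks targets whose assignment to observations switches at a rate $q$. We ask how close two targets can be before this filter merges their tracks permanently. The question is answered for two stationary targets on a line, a distance $\Delta$ apart, whose positions are observed in unit white noise. The tracks start at distinct points with a common variance. Without process noise, they coalesce almost surely if $\Delta^2\le 8q$, and otherwise converge to distinct points that are too close together. With process noise $\sigma>0$ in the filter, there is again a sharp threshold in the many-particle limit. It is always larger, and it is infinite exactly when $\sigma=\sqrt2\,q$. Finally, changing one term of the innovation error gives a filter that, without process noise, converges almost surely to the true positions, up to labels, for every $\Delta$.

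## I. Introduction

Aircraft in formation and vehicles in convoy produce observations that cannot be reliably assigned to individual targets. The joint probabilistic data association (JPDA) filter averages over the possible assignments. Its best-known failure is *track coalescence*, in which the estimates of two neighboring targets merge.

Coalescence was described by Fitzgerald [1]. Remedies include pruning of hypotheses [2], relabeling [3] and bias removal [4]. Kropfreiter et al. [5] explain the mechanism and compare several trackers numerically. These works treat discrete time, with a fresh association at each scan. To our knowledge, none proves an almost sure threshold for the full recursion. A related merging transition is known in soft clustering [6].

The JPDA-FPF [7], [8] is a continuous-time algorithm in which the association is a Markov chain with switching rate $q$. In the simulations of [7, Sec. V-C], its tracks merge while two targets rest near each other and separate when the targets depart. Would the filter have resolved the resting targets if it had been given more time?

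In this paper, we answer this question for two stationary targets on a line, with linear observations and equal initial track variances. The filter has a resolution limit, set by $q$, that no amount of data overcomes. Process noise always raises the limit. At one noise level, the tracks merge however far apart the targets are.

The limit comes from the innovation error. Averaged over the particles of a track, it reads

$$[\text{Innovation error}]=[\text{Observation}]-[\text{Prediction of this track}].$$

Suppose the last term is replaced by the association-weighted prediction of both tracks. Without process noise, we prove that the resulting filter is strongly consistent, up to labels, at every separation.

This is also a result on recursive identification. The modified filter is a scheme of extended least squares type, cf. [9], for the amplitude of a hidden two-state chain. General convergence theorems for recursive estimation of hidden Markov models, such as [10], [11], do not by themselves identify the limit as the true parameter from an arbitrary start. Global results are known for EM in symmetric two-component Gaussian mixtures with independent labels [12], [13]. Ours holds for Markov labels, at every signal-to-noise ratio, with no projection step.

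The proofs rest on two identities. The first, (10), gives a function of the filter state whose differential contains no observation noise. The second, (14), gives the sign of the mean update when the association filter uses a wrong amplitude. We combine them with the standard perturbed test function method [14] and Khasminskii's method for Lyapunov exponents [15].

Sec. II recalls the filter. Secs. III and IV state the results without and with process noise. The proofs appear in the Appendix.

## II. Preliminaries: The JPDA-FPF

### A. Problem statement, assumptions and notation

The model is that of [7, Sec. IV-B], specialized as follows.

(i) The targets are at fixed points $x^1,x^2\in\mathbb R$, and $\Delta:=|x^1-x^2|$.

(ii) The association $A_t$ is a permutation of $\{1,2\}$ that switches at rate $q>0$. We set $s_t=1$ when $A_t$ is the identity and $s_t=-1$ otherwise.

(iii) The observations are $dZ^j_t=x^{A_t(j)}dt+dW^j_t$ for $j=1,2$. The standard Wiener processes $W^1,W^2$ and the chain $A$ are independent.

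### B. The filter

Track $n$ has mean $\mu^n_t$ and variance $\Sigma^n_t$. Write $D_t:=\mu^1_t-\mu^2_t$. The weight of observation $j$ for track $n$ is $\beta^{j,n}_t$, equal to $\pi_t$ if $j=n$ and to $1-\pi_t$ otherwise. With process noise $\sigma\ge0$, the linear JPDA-FPF of [7] is

$$dX^{i;n}_t=\sigma\,dB^{i;n}_t+\Sigma^n_t\sum_j\beta^{j,n}_t\Big(dZ^j_t-\Big[\tfrac{\beta^{j,n}_t}{2}X^{i;n}_t+\big(1-\tfrac{\beta^{j,n}_t}{2}\big)\mu^n_t\Big]dt\Big),\tag{1}$$

$$d\pi_t=q(1-2\pi_t)\,dt+\pi_t(1-\pi_t)D_t\big(dZ^1_t-dZ^2_t-(2\pi_t-1)D_t\,dt\big),\tag{2}$$

where the $B^{i;n}$ are independent standard Wiener processes. As in [7, Sec. III-E], the means and variances obey the Itô equations

$$d\mu^n_t=\Sigma^n_t\sum_j\beta^{j,n}_t(dZ^j_t-\mu^n_t\,dt),\qquad \dot\Sigma^n_t=\sigma^2-\sum_j(\beta^{j,n}_t)^2(\Sigma^n_t)^2.\tag{3}$$

For $\sigma>0$, (3) describes the many-particle limit. For $\sigma=0$, averaging (1) shows that it holds exactly for the empirical moments of any $N\ge2$ particles. Our results concern these moment equations.

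### C. A modified innovation error

Let $\nu^j_t:=\sum_n\beta^{j,n}_t\mu^n_t$ be the prediction of observation $j$. For $\alpha\in[0,1]$ and $\bar\alpha:=1-\alpha$, replace the first equation in (3) by

$$d\mu^n_t=\Sigma^n_t\sum_j\beta^{j,n}_t\big(dZ^j_t-[\bar\alpha\mu^n_t+\alpha\nu^j_t]\,dt\big).\tag{4}$$

This adds a common drift to the particles of each track and leaves the variance equation unchanged. The JPDA-FPF is the case $\alpha=0$. We call the case $\alpha=1$ the *corrected filter*.

*Remark 1.* By (2), $d\langle\beta^{j,n},Z^j\rangle_t=\beta^{j,n}_t(\mu^n_t-\nu^j_t)\,dt$. Thus $\alpha=0,\frac12,1$ give the Itô, Stratonovich and right-endpoint readings of $\int\beta\,dZ$. Algorithm 1 of [7] moves the particles with the weights computed before the new observation. Formally, the corrected filter uses the weights computed after it.

**Standing assumption.** The initial values are deterministic, with $\mu_0^1\ne\mu_0^2$, $\Sigma^1_0=\Sigma^2_0>0$ and $0<\pi_0<1$.

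The two variances then remain equal and are denoted by $\Sigma_t$. We say that the tracks *coalesce* if $D_t\to0$ as $t\to\infty$.

## III. The Filter without Process Noise

For stationary targets, $\sigma=0$ is the correctly specified model. The following two theorems are proved in Appendix C.

**Theorem 1.** *Consider the model of Sec. II with $\sigma=0$ and $0\le\alpha<1$. Almost surely, $\mu^1_t+\mu^2_t\to x^1+x^2$ and $D_t$ has a finite limit $D_\infty$, with the following properties.*

*(i) If $\Delta^2\le8q\bar\alpha$, then $D_\infty=0$ and*

$$\lim_{t\to\infty}\frac{\log|D_t|}{\log t}=\frac{\Delta^2}{4q}-2\bar\alpha.\tag{5}$$

*(ii) If $\Delta^2>8q\bar\alpha$, then $0<D_\infty^2<\min\{\Delta^2,\ \Delta^2/\bar\alpha-8q\}$.*

So the JPDA-FPF resolves the targets exactly when $\Delta^2>8q$. Even then, it underestimates their squared separation by more than $8q$.

**Theorem 2.** *Consider the model of Sec. II with $\sigma=0$ and $\alpha=1$. For every $\Delta\ge0$ and $q>0$, almost surely $(\mu^1_t,\mu^2_t)$ converges to $(x^1,x^2)$ or to $(x^2,x^1)$.*

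The ambiguity of labels is unavoidable. When $A_0$ is uniform, both orderings give the same law of observations.

*Remark 2.* Theorem 1 shows that, for $\sigma=0$, the JPDA-FPF does not compute the posterior. If the targets were drawn from its Gaussian prior, an exact filter would satisfy $\mathsf E|\mu^n_t-x^n|^2=\mathsf E\,\Sigma_t\to0$. In [7, Appendix C], the particle density is matched to a modified Kushner–Stratonovich equation. The derivation of that equation factors a conditional expectation as if the state and the association were independent given the observations.

The inconsistency is not special to two targets. The next result is proved in Appendix E.

**Proposition 1.** *Consider the linear JPDA-FPF of [7, Appendix D] for $M\ge2$ stationary targets in $\mathbb R^d$, not all at the same point. Assume position observations in unit white noise, no process noise, and positive definite initial covariances. Then the probability that the track means converge to the target positions, in any order, is zero.*

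## IV. The Filter with Process Noise

In practice one takes $\sigma>0$ so that the gain does not vanish. The targets remain stationary in the following theorem, which is proved in Appendix D.

**Theorem 3.** *Consider the model of Sec. II with $\sigma>0$ and $\alpha\in[0,1]$. There is $\Delta_c\in(0,\infty]$, depending only on $(q,\sigma,\alpha)$, with the following properties.*

*(i) If $\Delta<\Delta_c$, the tracks coalesce almost surely, at an exponential rate. If $\Delta>\Delta_c$, they coalesce with probability zero.*

*(ii) $\Delta_c^2>8q\bar\alpha$, and $\Delta_c^2\to8q\bar\alpha$ as $\sigma\to0$.*

*(iii) If $\alpha<1$, then $\Delta_c=\infty$ exactly when $\sigma=\sigma_*:=\sqrt2\,q/\bar\alpha$. As $\sigma\to\sigma_*$,*

$$\Delta_c^2\sim(3-2\alpha)\,q\,\log\frac1{|\sigma-\sigma_*|}.$$

*(iv) If $\alpha=1$, then $\Delta_c^2<2\sqrt2\,\sigma$ for every $q$.*

*Remark 3.* The value $\sigma_*$ is a resonance. Near the merged state, the track difference relaxes at rate $\bar\alpha\sqrt2\,\sigma$ and the association weight relaxes at rate $2q$. When these rates agree, the matrices of the linearized filter commute, and the effect of the separation averages to zero. The theorem does not bound the waiting time before merging begins.

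*Remark 4.* The process $D_t$ depends on the targets only through $x^1-x^2$. All statements about $D_t$ therefore also hold for targets moving in parallel.

Table I compares the two filters.

**Table I.** Two targets on a line, under the assumptions of Sec. II.

| | JPDA-FPF | Corrected filter |
|---|---|---|
| Coalescence for $\sigma=0$ | iff $\Delta^2\le8q$ | iff $\Delta=0$ |
| Limit otherwise, for $\sigma=0$ | $0<D_\infty^2<\Delta^2-8q$ | $D_\infty^2=\Delta^2$ |
| Threshold for $\sigma>0$ | $\Delta_c^2>8q$ | $\Delta_c^2<2\sqrt2\,\sigma$ |
| Coalescence at every separation | iff $\sigma=\sqrt2\,q$ | never |

## V. Conclusion

For two stationary targets on a line and equal initial variances, the linear JPDA-FPF merges the tracks whenever $\Delta^2\le8q$, whatever its process noise. The constant $8$ is sharp. Changing one term of the innovation error removes this floor and keeps the feedback structure.

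We have not settled the case $\Delta=\Delta_c$ for $\sigma>0$, or whether $|D_\infty|$ in Theorem 1(ii) is deterministic. We have also not determined thresholds for unequal initial variances, higher dimensions, nonlinear sensors or more targets.

## Appendix

Throughout, $C$ denotes a constant and $\mathcal M$ a local martingale. Both may change from line to line.

### A. Reduction and a priori bounds

Set $\theta=(x^1-x^2)/\sqrt2$, $\delta=D/\sqrt2$, $m=2\pi-1$ and $Y=(Z^1-Z^2)/\sqrt2$. Then $dY=\theta s\,dt+dW$ for a standard Wiener process $W$. Replacing $(\theta,s)$ by $(-\theta,-s)$ if needed, assume $\theta\ge0$. The filter becomes

$$d\delta=\Sigma\,(m\,dY-c\,\delta\,dt),\qquad c:=\bar\alpha+\alpha m^2,\tag{6}$$

$$dm=-2qm\,dt+(1-m^2)\,\delta\,(dY-m\delta\,dt),\tag{7}$$

$$\dot\Sigma=\sigma^2-\tfrac12(1+m^2)\Sigma^2.\tag{8}$$

By Itô's formula,

$$d(1-m^2)=4qm^2dt-(1-m^2)\big[2m\delta\,dY+(1-3m^2)\delta^2dt\big].\tag{9}$$

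This is a linear equation for $1-m^2$ with a nonnegative source, so $|m_t|<1$ and $m^2\le c\le1$.

If $\sigma=0$, then $t/2\le\Sigma_t^{-1}-\Sigma_0^{-1}\le t$. If $\sigma>0$, then $\Sigma_t$ stays in $J:=[\min(\Sigma_0,\sigma),\max(\Sigma_0,\sqrt2\sigma)]$. In both cases (6) cannot explode and $\int_0^\infty\Sigma\,dt=\infty$.

The pair $(\delta,m)$ solves a homogeneous linear system with continuous adapted coefficients. Hence it never equals $(0,0)$.

Define

$$\ell:=-\log(1-m^2),\qquad H:=\delta^2/\Sigma-\ell,$$

and note that $m^2\le\ell\le m^2/(1-m^2)$. The differentials of $\delta^2/\Sigma$ and $\ell$ contain the same term $2m\delta\,dY$. So $H$ has $C^1$ paths, and

$$\dot H=\Sigma m^2+\frac{4qm^2}{1-m^2}-\Big(2c+1-m^2+\frac{\dot\Sigma}{\Sigma^2}\Big)\delta^2\ \ge\ 4q\ell-\Big(3+\frac{\sigma^2}{\Sigma^2}\Big)\delta^2.\tag{10}$$

**Lemma 1.** *There is a constant $R_0$ such that, almost surely, $|\delta_t|\le R_0$ at arbitrarily large times.*

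*Proof.* The drift of $\delta^2$ is at most $\Sigma(2\theta|\delta|-2m^2\delta^2+\Sigma)$. By (9), the drift of $1-m^2$ is at most $4q+2\theta|\delta|-(1-4m^2)\delta^2$. Also $\dot\Sigma\le C\Sigma$. Hence the nonnegative process $\delta^2+\frac14\Sigma(1-m^2)$ has drift at most $\Sigma(C+C|\delta|-\delta^2/4)$. For large $R_0$, this is at most $-\Sigma$ when $|\delta|\ge R_0$. The claim follows from optional stopping and $\int\Sigma\,dt=\infty$. ∎

### B. The association filter with a frozen amplitude

For $a,\eta>0$, consider

$$dy=a\,dY-\eta\sinh 2y\,dt.\tag{11}$$

When $\eta=q$, the process $\tanh y$ solves (7) with $\delta$ frozen at $a$.

Two solutions of (11) driven by the same $Y$ approach each other at rate at least $2\eta$. For each $n\ge1$, the drift of $\cosh ny$ is at most $C_n-\cosh ny$. Hence $(y,s)$ has a unique invariant law, which is ergodic and has all exponential moments. We write $\bar{\mathsf E}$ for expectation under this law.

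Put $u=sy$, $v=\tanh u$ and $\kappa=\theta/a$. The process $u$ has generator

$$\mathcal LU=\tfrac{a^2}2U''+(a\theta-\eta\sinh2u)U'+q\,[U(-u)-U(u)].$$

Its stationary law has full support, because the noise is nondegenerate. We have $\bar{\mathsf E}[\mathcal LU]=0$ whenever $U,U',U''$ grow at most exponentially. The choices $U=\tanh u$ and $U=\log\cosh u$ give

$$\bar{\mathsf E}[\kappa v]=\frac{\theta^2-a^2\kappa\,\bar{\mathsf E}[v^2(\kappa-v)]}{a^2+2\eta+2q}\le\frac{\theta^2+a^2\kappa(1-\kappa)\bar{\mathsf E}[v^2]}{a^2+2\eta+2q},\tag{12}$$

$$2\eta\,\bar{\mathsf E}[\sinh^2u]=a^2\,\bar{\mathsf E}\big[\tfrac12+\kappa v-\tfrac12v^2\big].\tag{13}$$

**Lemma 2.** *Let $\eta=q$. Then $\bar{\mathsf E}[v(\kappa-v)]$ is a strictly positive multiple of $\kappa^2-1$.*

*Proof.* Let $p=2q/a^2$ and $L=2\mathcal L/a^2$, so that

$$LU=U''+(2\kappa-p\sinh2u)U'+p\,[U(-u)-U(u)].$$

Regard $v$ as a function of $u$. Then $v'=1-v^2$, $v''=-2vv'$ and $v'\sinh2u=2v$.

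We first construct an odd solution of

$$-f''+(p\sinh2u+2v)f'+2(p+v')f=v$$

with $f$ and $f'$ bounded and $f'>0$. Solve this equation on $[-n,n]$ with $f'(\pm n)=0$. The zeroth-order coefficient is positive, so the solution exists, is unique, and is therefore odd. The maximum principle gives $0\le f\le1/(2p)$ on $[0,n]$.

The derivative $w=f'$ vanishes at $\pm n$ and solves

$$-w''+(p\sinh2u+2v)w'+\big(2p+2p\cosh2u+4v'\big)w=v'(1+4vf).$$

The right side is positive, so the maximum principle gives $0\le w\le\frac14+\frac1{2p}$. Letting $n\to\infty$ along a subsequence yields a solution on $\mathbb R$ with the same bounds. At a zero of $w$ we would have $w'=0$ and $w''\ge0$, contradicting the last equation. Thus $f'>0$.

Since $f$ is odd and $vf$ is even, direct calculation gives

$$Lf=2(\kappa+v)f'+2v'f-v,\qquad L(vf)=v\,Lf+2v'f'+2(\kappa-v)v'f.$$

Consequently $L[(\kappa-v)f]=2(\kappa^2-1)f'-v(\kappa-v)$. The equation for $f$ shows that $f''=O(\cosh2u)$, so we may take expectations:

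$$\bar{\mathsf E}[v(\kappa-v)]=2(\kappa^2-1)\,\bar{\mathsf E}[f'(u)].\tag{14}$$

∎

**Lemma 3.** *Let $\eta=q$. For bounded continuous $\Phi$, the function $a\mapsto\bar{\mathsf E}[\Phi(u)]$ is real analytic on $(0,\infty)$.*

*Proof.* Let $\mathcal B$ be the Banach space of $U\in C^2(\mathbb R)$ with $U(0)=0$ and finite norm $\|U''\|_\infty+\|U'\cosh2u\|_\infty$. Define $T:\mathcal B\times\mathbb R\to C_b(\mathbb R)$ by $T(U,b)=b-LU$. This bounded operator is affine in $(\kappa,p)$, hence analytic in $a$.

Its principal part $(U,b)\mapsto b-U''+p\sinh(2u)U'$ is invertible. Indeed, the preimage of $\Phi$ is given by

$$U'(u)=e^{p\sinh^2u}\int_u^\infty(\Phi(\xi)-b)\,e^{-p\sinh^2\xi}\,d\xi,$$

where $b$ makes the integral over $\mathbb R$ vanish. The remainder of $T$ is compact by the Arzelà–Ascoli theorem. So $T$ is Fredholm of index zero.

If $LU=b$, taking expectations gives $b=0$. Then $0=\bar{\mathsf E}[L(U^2)]\ge2\bar{\mathsf E}[(U')^2]$, so $U=0$. Thus $T$ is invertible, and $T^{-1}$ is analytic in $a$. The second component of $T^{-1}\Phi$ is $\bar{\mathsf E}[\Phi]$. ∎

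The next lemma supplies the perturbed test functions.

**Lemma 4.** *Let $d\phi=b_0(\phi)dt+b_1(\phi)dY$ have smooth coefficients on a circle or an invariant compact interval. Let $\mathcal G$ be the generator of $(\phi,s)$. Suppose that a smooth function $\Phi(\phi,s)$ has the same mean $\bar\Phi$ under every invariant law. Then for each $\varepsilon>0$ there is $U$, of class $C^2$ in $\phi$, with $|\Phi+\mathcal GU-\bar\Phi|\le\varepsilon$.*

*Proof.* Let $P_t$ be the semigroup and set $U=\int_0^T(1-t/T)P_t\Phi\,dt$. This function is $C^2$ by smooth dependence on initial conditions, and $\Phi+\mathcal GU=T^{-1}\int_0^TP_t\Phi\,dt$. Every weak limit of averaged transition laws, as $T\to\infty$ with arbitrary starting points, is invariant. Hence the right side converges uniformly to $\bar\Phi$. ∎

### C. Proof of Theorems 1 and 2

Here $\sigma=0$, so $\Sigma_t\asymp1/(1+t)$ with deterministic constants. The error $e=\mu^1+\mu^2-x^1-x^2$ satisfies $de=-\Sigma e\,dt+\Sigma\,d(W^1+W^2)$. The martingale part converges and $\int\Sigma\,dt=\infty$, so $e_t\to0$. It remains to study $\delta$.

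**Step 1: Zeros of the mean drift.** The drift in (6) is $\Sigma b$, with $b=\theta sm-c\delta$. When $\delta$ is frozen at $a>0$, the stationary mean of $b$ is

$$\bar b(a)=a\,\bar{\mathsf E}[\kappa v-\bar\alpha-\alpha v^2]=a\,\bar{\mathsf E}\big[v(\kappa-v)-\bar\alpha(1-v^2)\big].$$

By the symmetry $(\delta,m)\mapsto(-\delta,-m)$, it extends as an odd function of $a$.

If $\alpha=1$, Lemma 2 shows that $a>0$ is a zero only when $a=\theta$.

If $\alpha<1$, Lemma 2 gives $\bar b(a)<0$ for positive $a\ge\theta$. By Lemma 3 the zeros are therefore countable. For $0<a<\theta$ we have $\kappa>1$, and (12) gives $\bar b(a)/a<\theta^2/(a^2+4q)-\bar\alpha$. So every zero $a\neq0$ satisfies

$$a^2<\min\{\theta^2,\ \theta^2/\bar\alpha-4q\}.\tag{15}$$

**Step 2: $\delta_t$ converges to $0$ or to a zero of $\bar b$.** Take $a\ne0$ with $\bar b(a)<0$; the other sign is treated in the same way. Let $\mathcal G_a$ be the generator of $(m,s)$ on $[-1,1]\times\{\pm1\}$ with $\delta$ frozen at $a$. By (9), the frozen process leaves $m=\pm1$ immediately and never returns. Its invariant law is therefore unique, by Appendix B.

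Lemma 4 and continuity give a function $U$, a constant $c_0>0$ and an interval $I=[a-2\varepsilon,a+2\varepsilon]$ such that $b+\mathcal G_\delta U\le-c_0$ for all $\delta\in I$, $m$ and $s$. Now

$$d(\delta+\Sigma U)=\Sigma(b+\mathcal G_\delta U)\,dt+U\,d\Sigma+d\mathcal M.$$

The martingale $\int1_{\{\delta\in I\}}d\mathcal M$ is bounded in $L^2$, and $\Sigma$ decreases to zero. Hence, almost surely,

$$\delta_{t_2}-\delta_{t_1}\le-c_0\int_{t_1}^{t_2}\Sigma\,dt+o(1)\qquad(t_1\to\infty),$$

uniformly over intervals $[t_1,t_2]$ on which $\delta\in I$.

After a sufficiently late visit to $[a-\varepsilon,a+\varepsilon]$, the path must therefore leave $I$ through its lower end. It cannot then climb back to $a-\varepsilon$. So $(a-\varepsilon,a+\varepsilon)$ contains no limit point of $\delta_t$.

Countably many such intervals cover $\{a\ne0:\bar b(a)\ne0\}$. Thus the finite limit points of $\delta_t$ lie in the countable set $\{0\}\cup\{\bar b=0\}$. The limit set in $[-\infty,\infty]$ is connected, and it contains a finite point by Lemma 1. It is therefore a single point.

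**Step 3: Almost surely, $H_t>0$ for all large $t$.** Choose a deterministic $t_0$ after which $\Sigma\le q/2$. For $t\ge t_0$, (10) gives

$$\dot H\ge-4qH,\qquad\text{and}\qquad \dot H\ge q\ell\ \text{ when }H\le0.\tag{16}$$

So $H$ stays positive once it is positive. We must show that $\Omega_0=\{H_t\le0\text{ for all }t\ge t_0\}$ is a null event.

Fix $R\ge1$ and a deterministic $T\ge t_0$ after which $\Sigma R^2\le\frac12$. Let $\tau=\inf\{t\ge T:H_t>0\}$. While $H\le0$ we have $\delta^2\le\Sigma\ell$, and hence $m\neq0$. On $[T,\tau)$, Itô's formula for $z=\delta/(\Sigma m)$ gives $dz=\lambda z\,dt+g\,dY$, where

$$g=1-(1-m^2)\Sigma z^2,\qquad\lambda=2q+(1-m^2)\delta^2+\Sigma\big[\tfrac12(1+m^2)-c-(1-m^2)g\big].$$

Since $\Sigma z^2\le\ell/m^2\le1/(1-m^2)$, we have $0\le g\le1$ and $\lambda\ge q$.

While $|z|\le R$ we also have $g\ge\frac12$. There the drift of $\cosh nz$ is at least $(n^2/8-n\theta)\cosh nz$, which exceeds $1$ for large $n$. So the first time $\tau_R\ge T$ at which $|z|\ge R$ satisfies $\tau_R\wedge\tau<\infty$ almost surely.

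For $\tau_R\le t<\tau$,

$$z_t=e^{\int_{\tau_R}^t\lambda}\,(z_{\tau_R}+K_t),\qquad K_t=\int_{\tau_R}^te^{-\int_{\tau_R}^{t'}\lambda}\,g\,dY_{t'}.$$

Doob's inequality gives $\mathsf E\sup_tK_t^2\le C$, with $C$ independent of $R$. Thus $|z_t|$ grows exponentially on $\Omega_0$, outside an event of probability at most $4C/R^2$.

But $\Sigma z^2\le\ell/m^2\le1+\ell$ on $\Omega_0$. Exponential growth of $z$ forces $\ell\to\infty$, and then (16) gives $H\to+\infty$, a contradiction. So $\mathsf P(\Omega_0)\le4C/R^2$ for every $R$.

**Step 4: The limit (5) holds almost surely on $\{\delta_t\to0\}$, for all $\Delta$ and $\alpha$.** By Step 3, it suffices to work after an integer time $T\ge t_0$ on the event $\{H_T>0\}$. There $\delta\ne0$, and $\zeta=m/\delta$ satisfies $\Sigma\zeta^2<1$. With $\tilde g=1-m^2-\Sigma\zeta^2\in[-1,1]$,

$$d\zeta=-\big[2q+(1-m^2)\delta^2+\Sigma(\tilde g-c)\big]\zeta\,dt+\tilde g\,dY,$$

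$$d\log|\delta|=\Sigma(\zeta\,dY-c\,dt)-\tfrac12\Sigma^2\zeta^2dt.$$

The bracket in the first equation is at least $q$. Hence the second moment of $\zeta_t$, conditional on the past at time $T$, is bounded in $t$. Since $s_t+2q\int_0^ts\,dt'$ is a martingale,

$$d\Big(\log|\delta|+\frac{\theta}{4q}\Sigma s\zeta\Big)=\Sigma\Big[\frac\theta{4q}(1-m^2)(\theta-\delta sm)-c\Big]dt+O\big(\Sigma^2(1+\zeta^2)\big)dt+d\mathcal M,$$

with $d\langle\mathcal M\rangle\le C\Sigma^2(1+\zeta^2)\,dt$. The integrals of the last two terms converge almost surely, and $|\Sigma\zeta|\le\sqrt\Sigma\to0$. Therefore

$$\log|\delta_t|=\int_T^t\Sigma\Big[\frac{\theta^2}{4q}-\bar\alpha+O(m^2+|\delta|)\Big]dt'+O(1).$$

On $\{\delta_t\to0\}$, integrating (10) gives

$$4q\int_0^tm^2dt'\le\delta_t^2/\Sigma_t-H_0+3\int_0^t\delta^2dt'=o(t).$$

Hence $t\Sigma_t\to2$ and $\int^t\Sigma(m^2+|\delta|)\,dt'=o(\log t)$. Since $\Delta^2=2\theta^2$, this proves (5).

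**Step 5: Conclusion.** If $\Delta^2>8q\bar\alpha$, the limit in (5) is positive, which is incompatible with $\delta_t\to0$. So the limit of $\delta_t$ is almost surely a nonzero root of $\bar b$. Step 1 then gives Theorem 1(ii), and Theorem 2 for $\Delta>0$.

If $\Delta^2\le8q\bar\alpha$, Step 1 shows that $\bar b$ has no nonzero root, so $\delta_t\to0$. This gives Theorem 1(i), and Theorem 2 for $\Delta=0$. ∎

### D. Proof of Theorem 3

Set

$$k=\sqrt2\,\sigma,\qquad\eta=|q-\bar\alpha k/2|,\qquad r=q+(1+\bar\alpha)k/2,\qquad\rho_\pm=\delta\pm\sqrt k\,m.$$

If $q<\bar\alpha k/2$, change the sign of $\rho_-$. Equations (6) and (7) take the form $d\rho=F(\rho,\Sigma)\rho\,dt+G(\rho,\Sigma)\rho\,dY$ with continuous matrices $F,G$. Freezing these matrices at the merged state $(\rho,\Sigma)=(0,k)$ gives, in Stratonovich form,

$$d\rho_\pm=\pm\sqrt k\,\rho_\pm\circ dY+(\eta\rho_\mp-r\rho_\pm)\,dt.\tag{17}$$

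For $\theta=0$ this is, up to a scalar factor, the balanced case of the diffusion in [16]. The quadrant argument of Step 1 appears there. The logarithm in (20) below is the analogue of the logarithmic singularity discussed there.

**Step 1: The exponent of (17).** We claim that, from every nonzero starting point, $t^{-1}\log|\rho_t|$ converges in probability to a constant $\Lambda(\theta)$.

If $\eta=0$, then $\rho_\pm(t)=\rho_\pm(0)\exp(\pm\sqrt k\,(Y_t-Y_0)-rt)$. Since $Y_t/t\to0$, we get $\Lambda=-r$ for every $\theta$.

Let $\eta>0$. Since $\frac d{dt}(\rho_+\rho_-)=\eta|\rho|^2-2r\rho_+\rho_-$, the product becomes and stays positive once it is nonnegative. While it is negative, $y=\frac12\log|\rho_+/\rho_-|$ solves $dy=\sqrt k\,dY+\eta\sinh2y\,dt$.

If $y_0\ge0$, compare $y$ with the solution started at $0$ and driven by $dW-\theta\,dt$. By Feller's test, that solution reaches $+\infty$ within some fixed time with positive probability. The case $y_0\le0$ is symmetric. By the Markov property, $y$ explodes almost surely, which means that the product reaches zero.

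Afterwards $y$ solves (11) with $a=\sqrt k$, and

$$\tfrac12\,d\log(\rho_+\rho_-)=(\eta\cosh2y-r)\,dt,\qquad|\rho|^2=2\rho_+\rho_-\cosh2y.$$

Coupling $y$ with the stationary solution and using the ergodic theorem proves the claim. With (13), we obtain

$$\Lambda=\eta\,\bar{\mathsf E}[\cosh2u]-r=k\,\bar{\mathsf E}\big[\kappa v-\tfrac12v^2\big]-\min(2q,\bar\alpha k).\tag{18}$$

**Step 2: The sign of $\Lambda$ decides coalescence.** Let $\phi=\rho/|\rho|$. For (17), $\log|\rho|$ has a smooth drift $\Phi(\phi,s)$ and a bounded diffusion coefficient. By Step 1, $\Phi$ has mean $\Lambda$ under every invariant law of $(\phi,s)$.

Take $U$ from Lemma 4, and return to the nonlinear system. By continuity of $F$ and $G$, the drift of $\log|\rho|+U(\phi,s)$ is within $2\varepsilon$ of $\Lambda$ on a set

$$\mathcal N=\{|\rho|<\varepsilon_1,\ |\Sigma-k|<\varepsilon_0\}.$$

On this set its martingale part satisfies $d\langle\mathcal M\rangle\le C\,dt$. By (8), we may decrease $\varepsilon_1$ so that $\mathcal N$ can be left only through $|\rho|=\varepsilon_1$.

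Suppose $\delta_t\to0$. By (10), $\dot H\ge-4qH-C\delta^2$, so $\liminf H_t\ge0$. Hence $m_t\to0$ and $\Sigma_t\to k$. As $\varepsilon$ is arbitrary, $t^{-1}\log|\rho_t|\to\Lambda$ almost surely on $\{\delta_t\to0\}$. If $\Lambda>0$, this event is therefore null. If $\Lambda<0$, convergence on it is exponential.

Now let $\Lambda<0$ and $\varepsilon=|\Lambda|/4$. For a start in $\mathcal N$, until the exit time,

$$\log|\rho_t|\le\log|\rho_0|+2\|U\|_\infty-|\Lambda|t/2+\mathcal M_t.$$

Doob's inequality on dyadic time intervals shows that $\sup_t(\mathcal M_t-|\Lambda|t/4)$, for the stopped martingale, is tight uniformly in the starting point. So there is a smaller open set $\mathcal N'=\{|\rho|<\varepsilon_2,\ |\Sigma-k|<\varepsilon_0\}$ from which coalescence has probability at least $\frac12$.

To reach $\mathcal N'$, write (6) and (7) in Stratonovich form and set $dY=0$. This gives

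$$\dot\delta=-\Sigma\big[c+\tfrac12(1-m^2)\big]\delta,\qquad\dot m=-\big[2q+\tfrac12\Sigma(1-m^2)\big]m.$$

The first bracket is at least $\frac12$. Together with (8), these equations drive $(\delta,m,\Sigma)$ to $(0,0,k)$.

By the support theorem [17], applied after localization, the system driven by a Wiener process follows this path arbitrarily closely on any finite time interval with positive probability. On such an interval the law of $Y$ is equivalent to Wiener measure. So $\mathcal N'$ is reached with positive probability from each point of the compact set $\{|\delta|\le R_0,\ |m|\le1,\ \Sigma\in J\}$, for either value of $s$.

The probability of hitting an open set is lower semicontinuous in the starting point. It is therefore bounded below on this compact set by a positive constant. By Lemma 1, the set is visited at arbitrarily large times. The strong Markov property and Lévy's zero-one law give almost sure coalescence.

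**Step 3: $\Lambda$ changes sign exactly once when $\eta>0$.** Start (17) at $(1,1)$. The Feynman–Kac formula gives

$$\rho_+(t)+\rho_-(t)=2e^{(\eta-r)t}\,\mathsf E'\exp\Big(\sqrt k\int_0^ts'\,(\theta s\,dt'+dW)\Big),$$

where $\mathsf E'$ averages over an independent stationary $\pm1$ chain $s'$ of rate $\eta$. The logarithm of this expression is convex in $\theta$. Hence $\Lambda$ is convex.

Next, use (12), (18), $\kappa(1-\kappa)\le\frac14$ and $\bar{\mathsf E}[v^2]>0$ to get

$$\Lambda(\theta)<\frac{k\theta^2}{k+2\eta+2q}-\min(2q,\bar\alpha k).\tag{19}$$

In particular, $\Lambda(0)<0$.

For large $\theta$, put $Q=\eta\cosh2u$ and $\Gamma=\bar{\mathsf E}Q=\Lambda+r$. The test functions $u$ and $u^2$ together give

$$\eta\,\bar{\mathsf E}[2u\sinh2u]=k+\frac{\sqrt k\,\theta}{q}\big(\sqrt k\,\theta-\eta\,\bar{\mathsf E}[\sinh2u]\big).$$

The test function $\cosh2u$ gives $\bar{\mathsf E}Q^2\le\eta^2+(\sqrt k\,\theta+k)\Gamma$. We also have the elementary bounds

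$$|2u\sinh2u-\cosh2u\,\log\cosh2u|\le\cosh2u,\qquad|Q\log Q|\le1+Q^2.$$

Combining these facts yields

$$\Big|\frac{k\theta^2}q-\Gamma\log\frac1\eta\Big|\le C(1+\theta)(1+\Gamma),\tag{20}$$

where $C$ depends only on $q$ and an upper bound for $k$. So $\Gamma$ is unbounded as $\theta\to\infty$.

By convexity, $\Lambda$ has a unique zero $\theta_c>0$. It is negative before this zero and positive after it. Set $\Delta_c=\sqrt2\,\theta_c$ if $\eta>0$, and $\Delta_c=\infty$ if $\eta=0$. Step 2 now proves (i).

**Step 4: Proof of (ii)–(iv).** We may assume $\eta>0$. At $\theta_c$, inequality (19) gives

$$\theta_c^2>\bar\alpha(4q+\alpha k)\ \text{ if }\bar\alpha k<2q,\qquad\theta_c^2>2q(1+\bar\alpha)\ \text{ if }\bar\alpha k>2q.$$

Both bounds are at least $4q\bar\alpha$.

Fix $\theta>0$ and let $k\to0$. Then $\eta\to q$ and $\kappa\to\infty$, and (13) gives $\bar{\mathsf E}[v^2]\to0$. The equality in (12), together with (18), yields $\Lambda/k\to\theta^2/(4q)-\bar\alpha$. This proves (ii).

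For $\alpha<1$, we have $\eta=\bar\alpha|\sigma-\sigma_*|/\sqrt2$, which vanishes exactly at $\sigma_*$. At $\theta_c$ we have $\Gamma=r$. As $\sigma\to\sigma_*$, (20) therefore gives $\theta_c^2\sim(qr/k)\log(1/\eta)$, while $r/k\to\bar\alpha+\frac12$. This proves (iii).

For $\alpha=1$, we have $\eta=q$. At $\theta=\sqrt k$, Lemma 2 gives $\bar{\mathsf E}[v]=\bar{\mathsf E}[v^2]$. By (18), $\Lambda=\frac k2\bar{\mathsf E}[v^2]>0$ there. Hence $\theta_c^2<k$, which is (iv). ∎

### E. Proof of Proposition 1

For $x=(x^1,\dots,x^M)$ and a permutation $\gamma$, write $x_\gamma=(x^{\gamma(1)},\dots,x^{\gamma(M)})$. The observations are $dZ=x_{A_t}dt+dW$, where $A_t$ jumps to each other permutation at rate $q$. The filter is (3) with $\sigma=0$, $\beta^{j,n}=\sum_{\gamma(j)=n}\pi^\gamma$, and

$$d\pi^\gamma=q(1-M!\,\pi^\gamma)\,dt+\pi^\gamma(\mu_\gamma-\nu)\cdot(dZ-\nu\,dt),\qquad\nu=\sum_\gamma\pi^\gamma\mu_\gamma.$$

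Fix a reordering $\bar x$ of $x$, and work on the event $\{\mu_t\to\bar x\}$. The martingales below have quadratic variation $O(t)$ on this event, so they are almost surely $o(t)$ there. Put $V_t=\sum_\gamma\pi^\gamma_t|\bar x_\gamma-x_{A_t}|^2$. Then

$$\sum_n\bar x^n\cdot(\Sigma^n)^{-1}d\mu^n=\big[\bar x\cdot(\bar x-\mu)-\tfrac12V\big]dt+d\mathcal M.$$

Each $(\Sigma^n)^{-1}$ has a bounded derivative. Integrating by parts against $\mu^n-\bar x^n$ shows that the integral of the left side is $o(t)$. Hence $\int_0^tV\,dt'=o(t)$.

On the other hand, the drift of $V$ is at least

$$q\sum_\gamma|x_\gamma-x|^2-C(1+|\mu|^2)V.$$

The first term is a positive constant, because the targets are not all equal. So $V_t$ grows linearly, although it is bounded. The event is therefore null for each of the finitely many choices of $\bar x$. ∎

## References

[1] R. J. Fitzgerald, "Track biases and coalescence with probabilistic data association," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 21, 1985.

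[2] H. A. P. Blom and E. A. Bloem, "Probabilistic data association avoiding track coalescence," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[3] L. Svensson, D. Svensson, M. Guerriero and P. Willett, "Set JPDA filter for multitarget tracking," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] P. Jing, S. Xu, X. Li and Z. Chen, "Coalescence-avoiding joint probabilistic data association based on bias removal," *EURASIP J. Adv. Signal Process.*, 2015:24.

[5] T. Kropfreiter, F. Meyer, D. F. Crouse, S. Coraluppi, F. Hlawatsch and P. Willett, "Track coalescence and repulsion in multitarget tracking: An analysis of MHT, JPDA, and belief propagation methods," *IEEE Open J. Signal Process.*, 2024. arXiv:2308.06326.

[6] K. Rose, E. Gurewitz and G. C. Fox, "Statistical mechanics and phase transitions in clustering," *Phys. Rev. Lett.*, vol. 65, 1990.

[7] T. Yang and P. G. Mehta, "Probabilistic data association-feedback particle filter for multiple target tracking applications," arXiv:1404.4386, 2014.

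[8] T. Yang, G. Huang and P. G. Mehta, "Joint probabilistic data association-feedback particle filter for multiple target tracking applications," *Proc. American Control Conf.*, 2012. arXiv:1303.1214.

[9] J. J. Ford and J. B. Moore, "On adaptive HMM state estimation," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[10] V. Krishnamurthy and G. G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[11] V. B. Tadić, "Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models," *IEEE Trans. Inf. Theory*, vol. 56, 2010. arXiv:0904.4264.

[12] J. Xu, D. Hsu and A. Maleki, "Global analysis of expectation maximization for mixtures of two Gaussians," *Proc. NIPS*, 2016.

[13] C. Daskalakis, C. Tzamos and M. Zampetakis, "Ten steps of EM suffice for mixtures of two Gaussians," *Proc. COLT*, 2017.

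[14] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[15] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[16] F. Comets, G. Giacomin and R. L. Greenblatt, "Continuum limit of random matrix products in statistical mechanics of disordered systems," *Commun. Math. Phys.*, vol. 369, 2019. arXiv:1712.09373.

[17] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 3, 1972.
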